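# The Face and the Vertex

Claude

*Autonomous unpublished manuscript*

## Two Thresholds for Multiclass Support Vectors

**Abstract.** In sufficiently high dimension, every training point of a binary support vector machine is a support vector, and the machine coincides with least squares. We determine when these two events occur with $k$ classes. For $n$ isotropic Gaussian points with balanced labels, the multiclass machine equals least squares above the sharp threshold $d=2(k-1)n\log(nk)$. Earlier sufficient conditions were at least quadratic in $k$ and had no converse. For $k=o(n^{1/4})$, every point becomes a support vector already at $d=2n\log n/(k-1)$, which can be far below $n$. The two thresholds correspond to the faces and the vertices of the probability simplex. Both extend to Gaussian mixtures, and we find the number of non-support vectors below the second to leading exponential order.

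**Keywords:** support vector proliferation, multiclass classification, minimum-norm interpolation, implicit bias, Gaussian extreme values, sharp thresholds

## 1 Introduction

The training loss decides which linear classifier is selected among those that fit the data. Gradient descent on the cross-entropy converges in direction to the hard-margin support vector machine, or SVM (Soudry et al., 2018). On the square loss, started from zero, it converges to the minimum-norm interpolant. With two classes and linearly independent points, the classifiers agree exactly when every point is a support vector. For isotropic Gaussian data this happens at $d=2n\log n$. What replaces this threshold when there are $k$ classes?

Each point now has $k-1$ margin constraints, so there are two events to consider. *Proliferation* means that every point has a tight constraint. *Interpolation* means that all constraints are tight, in which case the SVM is the least-squares classifier. Their thresholds move in opposite directions as $k$ grows (Table 1).

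**Table 1.** First-order thresholds for balanced labels independent of the features. A mixture with signal ratio $s$ multiplies each entry by $1+s$.

| | $k$ classes | $k=2$ | $k=10$ |
|---|---|---|---|
| Interpolation (face) | $2(k-1)\,n\log(nk)$ | $2n\log n$ | $18\,n\log n$ |
| Proliferation (vertex) | $2n\log n/(k-1)$ | $2n\log n$ | $\frac29\,n\log n$ |

A heuristic explains the constants. Leave out one point, fit least squares to the centered labels of the others, and add $1/k$ to each predicted score. The prediction is roughly Gaussian around the center of the probability simplex, with variance $n/(kd)$ in each direction. Interpolation fails when a wrong class receives a negative score, that is, when the prediction crosses a face. The point stops being a support vector when the prediction passes the vertex of its own class. With $L$ opportunities to travel a distance $R$, the threshold is

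$$
d\approx\frac nk\cdot\frac{2\log L}{R^2}.
$$

Faces have $R^2=1/(k(k-1))$ and $L\approx nk$. Vertices have $R^2=(k-1)/k$ and $L=n$.

The vertex calculation cannot be justified through least squares. Once $k-1>2\log n$, the threshold has $d<n$, and no interpolant exists. We analyze the SVM directly in that regime.

**Results.** An exact law for the dual multipliers (Lemma 3.2) gives the interpolation threshold for every $k=o(n)$ and every signal strength (Theorem 4.1). For $k=o(n^{1/4})$, each SVM weight vector is close to a rescaled class mean (Theorem 5.1). This determines all leave-one-out margins simultaneously (Proposition 5.2), and hence the proliferation threshold and the number of non-support vectors (Theorem 5.3). For interpolation, linear dependence on $k$ still suffices when balanced labels depend on the features, while a dominant class forces quadratic dependence (Proposition 6.1).

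**Previous work.** Muthukumar et al. (2021) proved the binary equivalence in high dimension. Hsu, Muthukumar and Xu (2021) characterized it through leave-one-out predictions, and Ardeshir, Sanford and Hsu (2021) found the threshold $2n\log n$.

The closest work is that of Wang, Muthukumar and Thrampoulidis (2021). They gave a sign condition for the multiclass equivalence. They verified it for $d\gtrsim k^2n\log(kn)$ in the isotropic multinomial logit model, and for $d\gtrsim k^3n\log(kn)$, with a restriction on the means, in Gaussian mixtures. These conditions leave the correct dependence on $k$ open. Those authors also observe that the meaning of all points becoming support vectors is unclear in the multiclass case. We determine the dependence on $k$ and show that the two natural meanings have different thresholds.

Barnfield et al. (2026) prove a capacity threshold for linear associative memories by repairing a Hebbian solution and constructing a dual certificate. They also study averages over the strongest competitors. Our estimate of the SVM norm follows this plan. Proliferation further requires control of every class, which we obtain from Gaussian isoperimetry (Borell, 1975). Our repair step is a quotient property of the kind used in compressed sensing (Wojtaszczyk, 2010).

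## 2 Model and criteria

There are $k\ge2$ classes with $m$ points each, and $n=km$. The labels $y_i\in[k]$ are fixed, and

$$
x_i=\mu_{y_i}+g_i,\qquad g_i\sim N(0,I_d),\qquad \mu_c\sim N\bigl(0,\tfrac sm I_d\bigr),
$$

with all these vectors independent. The signal ratio $s\ge0$ compares a class center with the noise in its sample mean. When $s=0$, the labels carry no information about the features. Throughout, $m\to\infty$, and $k,d,s$ may vary with $m$.

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and let $Y\in\mathbb R^{n\times k}$ be the one-hot label matrix. Put

$$
\Pi=I_k-\tfrac1k\mathbf 1\mathbf 1^\top,\qquad Z=Y\Pi,\qquad P=\tfrac1mYY^\top .
$$

The columns of $Z$ are written $z_c$. The projection $P$ averages within classes, and $X=(I+sP)^{1/2}G$ for a standard Gaussian matrix $G$.

**Margins.** For $W=[w_1|\cdots|w_k]\in\mathbb R^{d\times k}$, define

$$
M_i(W)=\min_{c\ne y_i}\langle w_{y_i}-w_c,x_i\rangle .
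$$

Call $W$ *feasible* if $M_i(W)\ge1$ for all $i$. The SVM $\hat W$ is the feasible matrix of least Frobenius norm (Weston and Watkins, 1998; Crammer and Singer, 2001). Centering preserves margins, so $\hat W=\hat W\Pi$. Point $i$ is a support vector if $M_i(\hat W)=1$. Let $N$ count the points that are not.

**Criteria.** We study

$$
\mathsf{Int}=\{\hat W\text{ exists and }X\hat W=Z\},\qquad
\mathsf{Pro}=\{\hat W\text{ exists and }N=0\}.
$$

Every solution of $XW=Z$ makes all constraints tight. Thus $\mathsf{Int}$ says that $\hat W$ is the minimum-norm interpolant, and it implies $\mathsf{Pro}$.

**Definition 2.1 (Face and vertex dimensions).**

$$
d_{\rm face}=2(1+s)(k-1)\,n\log(nk),\qquad d_{\rm vertex}=\frac{2(1+s)\,n\log n}{k-1}.
$$

## 3 The exact multiplier law

Write $K=XX^\top$. Interpolation is decided by the signs of $K^{-1}Z$. The sufficiency of this sign condition is due to Wang, Muthukumar and Thrampoulidis (2021).

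**Lemma 3.1 (Sign criterion).** *If $K$ is invertible, then $\mathsf{Int}$ holds if and only if $(K^{-1}Z)_{ic}\le0$ for all $i$ and all $c\ne y_i$. If $d<n$, then $\mathbb P(\mathsf{Int})=0$.*

*Proof.* The minimum-norm interpolant is $X^\top A$ with $A=K^{-1}Z$. All its constraints are tight, so it is optimal exactly when it is a nonnegative combination of the matrices $x_i(e_{y_i}-e_c)^\top$. Since $X^\top$ is injective and $A\mathbf 1=0$, the coefficients must be $-A_{ic}$. If $d<n$, the fixed nonzero vector $z_1$ lies in the range of $X$ with probability zero. ∎

The next identity is the classical matrix-$t$ representation (Dickey, 1967). Let $\mathcal W_j(\nu)$ be the law of the Gram matrix of $j$ independent standard Gaussian vectors in $\mathbb R^\nu$.

**Lemma 3.2 (Exact law).** *Let $\Omega=GG^\top\sim\mathcal W_n(d)$ with $d\ge n$, and let $U\in\mathbb R^{n\times j}$ have orthonormal columns, $j<n$. Then*

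$$
\Omega^{-1}U\overset d=\bigl(U+(I-UU^\top)\,\Xi\,T^{-1/2}\bigr)S^{-1},\tag{1}
$$

*where $\Xi$ is an $n\times j$ standard Gaussian matrix, $S\sim\mathcal W_j(d-n+j)$, $T\sim\mathcal W_j(d-n+2j)$, and the three are independent.*

*Proof.* By rotation, let $U$ select the first $j$ coordinates. Block inversion gives $\Omega^{-1}U=\binom{I}{B}S^{-1}$, with $B=-\Omega_{22}^{-1}\Omega_{21}$ and $S=\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}$.

Condition on the last $n-j$ rows of $G$. The matrix $S$ is the Gram matrix of the first $j$ rows projected off their span. It therefore has the stated law and is independent of $B$. The columns of $B$ are conditionally independent with law $N(0,\Omega_{22}^{-1})$. Integrating against the Wishart density shows that $B$ has density proportional to $\det(I+BB^\top)^{-(d+j)/2}$.

The same integration for $n-j$ independent $N(0,T^{-1})$ rows gives $\det(I+B^\top B)^{-(d+j)/2}$. The determinants are equal. ∎

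For a single fixed vector $z\ne0$, this reads

$$
\Omega^{-1}z\overset d=S^{-1}\Bigl(z+\frac{\|z\|}{\sqrt T}(I-UU^\top)\Xi\Bigr),\qquad U=\frac z{\|z\|},\tag{2}
$$

with $S\sim\chi^2_{d-n+1}$ and $T\sim\chi^2_{d-n+2}$.

## 4 Interpolation: the face

A wrong-class entry of $Z$ equals $-1/k$. Interpolation holds as long as no fluctuation in (1) changes the sign of such an entry.

**Theorem 4.1 (Face law).** *Let $m\to\infty$, with $k\ge2$ and $s\ge0$ arbitrary. For each fixed $\varepsilon\in(0,1)$,*

$$
\begin{aligned}
d\ge(1+\varepsilon)d_{\rm face}&\ \Longrightarrow\ \mathbb P(\mathsf{Int})\to1,\\
d\le(1-\varepsilon)d_{\rm face}&\ \Longrightarrow\ \mathbb P(\mathsf{Int})\to0 .
\end{aligned}
$$

*Proof sketch.* Split $d(1+s)K^{-1}Z$ into class averages and deviations from them. On wrong classes the averages are $-(1+o(1))/k$. The deviations are nearly Gaussian, with variance $(1+s)(1-1/k)m/d$. Their maximum is $\sqrt{2\log(nk)}$ standard deviations to first order. See Appendix B.

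## 5 Proliferation: the class means and the vertex

Put $\delta=d/d_{\rm vertex}$. In this section we assume, for some fixed $\eta>0$, that

$$
k=o(n^{1/4}),\qquad s=O(1),\qquad \delta\ge\frac{\log k}{\log n}+\eta.\tag{3}
$$

The last condition holds whenever $\delta\ge1/3$, so it covers both sides of the threshold $\delta=1$. Let $\bar x_c$ be the sample mean of class $c$, and define

$$
b=\sqrt{\frac{(1+s)d}m},\qquad\lambda=\sqrt{2\log k},\qquad\sigma=\frac1{b-\lambda},\qquad v_c=\frac{\bar x_c}b .
$$

The $v_c$ are nearly orthonormal. Write $\bar v$ for their average.

A typical training point has projection $b$ on its own $v_c$, and its largest projection on the others is about $\lambda$. The scale $\sigma$ turns this gap into a unit margin.

**Theorem 5.1 (Class-mean law).** *Under (3), the SVM exists with probability tending to one, and*

$$
\max_c\ \sigma^{-1}\bigl\|\hat w_c-\sigma(v_c-\bar v)\bigr\|\to0\quad\text{in probability}.
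$$

*Proof sketch.* A small correction makes the rescaled means feasible. Averaging each point's constraints over its strongest competitors gives a matching lower bound on the norm. Together these prove the claim for most classes.

Next, a perturbation of $X$ of size $O(\sqrt{\log n})$ moves $\hat W$ by $o(\sigma)$. Isoperimetry then makes a bad class rare enough for a union bound. See Appendices C.1–C.3.

Let $\hat W^{(i)}$ be the SVM trained without point $i$.

**Proposition 5.2 (Leave-one-out margins).** *Under (3), the data can be coupled with independent vectors $\xi_i\sim N(0,I_k)$ so that*

$$
\max_i\bigl|M_i(\hat W^{(i)})-1-\sigma(\Gamma_i-a)\bigr|\to0\quad\text{in probability},
$$

*where $a=b/(1+s)$ and $\Gamma_i=\xi_{iy_i}+\lambda-\max_{c\ne y_i}\xi_{ic}$.*

The proof is in Appendix C.4. The level $\lambda$ enters twice. The strongest competitor lowers the margin of the held-out point, but it also enlarged the weights during training. In $\Gamma_i$ the two effects cancel to first order.

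**Theorem 5.3 (Vertex law).** *Assume (3), and fix $\varepsilon\in(0,1)$.*

1. *If $d\ge(1+\varepsilon)d_{\rm vertex}$, then $\mathbb P(\mathsf{Pro})\to1$.*
2. *If $d\le(1-\varepsilon)d_{\rm vertex}$, then $N=n^{1-\delta+o(1)}$ in probability. In particular, $\mathbb P(\mathsf{Pro})\to0$.*

*Proof sketch.* A point is not a support vector exactly when its leave-one-out margin exceeds one. The variables $\Gamma_i$ are independent, and $\mathbb P(\Gamma_i>a)=n^{-\delta+o(1)}$ for bounded $\delta$. See Appendix C.5.

The centered classifier has $(k-1)d$ parameters. At $s=0$, proliferation therefore begins at $2n\log n$ parameters for every $k$ in the range (3).

**Corollary 5.4 (Separation of the criteria).** *Let $3\le k=o(n^{1/4})$ and $s=O(1)$. If $(1+\varepsilon)d_{\rm vertex}\le d\le(1-\varepsilon)d_{\rm face}$, then with probability tending to one every point is a support vector, but the SVM does not interpolate. The ratio of the thresholds is $(k-1)^2\log(nk)/\log n$.*

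This follows by combining Theorems 4.1 and 5.3.

## 6 Extensions

The face calculation also applies to unequal classes and to labels computed from the features. For class sizes $n_1,\dots,n_k$, set

$$
D=k^2\max_c\|z_c\|^2=n+k(k-2)\max_cn_c\ \ge\ (k-1)n.
$$

**Proposition 6.1 (Label rules and imbalance).** *Let $x_1,\dots,x_n\sim N(0,I_d)$ be independent, with $n\to\infty$ and $2\le k\le n$. Fix $\varepsilon\in(0,1)$.*

1. *Let the labels be any function of independent randomness and of the projections of the points on a fixed subspace of dimension at most $k$. Then*
$$
\mathbb P\bigl(\mathsf{Int}\text{ fails and }d\ge(2+\varepsilon)D\log(nk)\bigr)\to0.
$$
2. *Let the labels be fixed, with $\max_cn_c\le(1-\varepsilon)n$. If $d\le(2-\varepsilon)D\log n$, then $\mathbb P(\mathsf{Int})\to0$.*

The proof is in Appendix D. Part 1 includes the isotropic multinomial logit model. When every class has $O(n/k)$ points, it improves the earlier condition $d\gtrsim k^2n\log(kn)$ by a factor of order $k$. Part 2 shows that the quadratic dependence is necessary when one class holds half of the data.

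## 7 Discussion

The two meanings of support vector proliferation separate as soon as there are three classes. Equality with least squares needs every wrong-class multiplier to keep its sign, and its dimension grows linearly in $k$. Making every point a support vector needs a number of parameters that does not depend on $k$.

The vertex law is proved only under (3). The bound $k=o(n^{1/4})$ comes from the repair step, which rescales all classes to correct an error in one. A repair confined to a few classes might extend the law to larger $k$. Sharp constants for anisotropic features, and the vertex threshold for unequal classes, remain open.

# Appendix

## A Guide to the appendix

Appendix B proves the face law, Appendix C the results of Section 5, and Appendix D the extension.

We write "whp" for "with probability tending to one". Asymptotic notation applied to random quantities is understood in probability. To prove a limit, we may pass to subsequences along which a given parameter converges in $[0,\infty]$.

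We use four standard facts. See Vershynin (2018) for the Gaussian ones.

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. The distance from such a vector to a set of measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.
- **(F2)** For $\nu\ge j$, the singular values of a $\nu\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt\nu$, except with probability $2e^{-t^2/2}$.
- **(F3)** The normal tail satisfies $\log\bar\Phi(x)\sim-x^2/2$. As $L\to\infty$, the maximum of $L$ centered Gaussians of variance at most one is whp at most $\sqrt{2\log L}$. Independent standard Gaussians attain this bound to first order.
- **(F4)** If $W_*$ has least norm in a closed convex set containing $W$, then $\|W-W_*\|_F^2\le\|W\|_F^2-\|W_*\|_F^2$.

## B Proof of the face law

By Lemma 3.1 we may assume $d\ge n$. Since $K=(I+sP)^{1/2}\Omega(I+sP)^{1/2}$ and $PZ=Z$,

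$$
(1+s)K^{-1}Z=P\Omega^{-1}Z+\sqrt{1+s}\,(I-P)\Omega^{-1}Z.\tag{4}
$$

Also $\|z_c\|^2=m(k-1)/k$.

*Large dimensions.* Suppose $d\ge(k-1)n\log n$. We estimate the two terms of (4) separately.

For the first, apply (2) to each $z_c$. The entries of $(P-UU^\top)\Xi$ have variance at most $1/m$. By (F2), (F3) and a union bound, uniformly over $c\ne y_i$,

$$
d\,(P\Omega^{-1}Z)_{ic}=(1+o(1))\Bigl(-\frac1k+O\bigl(\sqrt{\log n/d}\bigr)\Bigr)=-\frac{1+o(1)}k.
$$

The last step uses $k^2\log n/d\le2/m$.

For the second, apply (1) with $U=Y/\sqrt m$. This gives

$$
(I-P)\Omega^{-1}Z\overset d=\sqrt m\,d^{-3/2}(I-P)\,\Xi\,(I+\Delta)\Pi,
$$

where $I+\Delta=d^{3/2}T^{-1/2}S^{-1}$. The matrix $\Delta$ is independent of $\Xi$, and $\|\Delta\|_{\rm op}=o(1)$ by (F2). Given $\Delta$, the entries of $(I-P)\Xi\Delta\Pi$ and of $P\Xi\Pi$ are centered Gaussians of variance $o(1)$. They are therefore uniformly $o(\sqrt{\log n})$.

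The remaining term satisfies

$$
\max_{i,\ c\ne y_i}(\Xi\Pi)_{ic}=(1+o(1))\sqrt{2(1-1/k)\log(nk)} .
$$

The upper bound is (F3). For the lower bound with bounded $k$, take one entry from each row. If $k\to\infty$, all row averages of $\Xi$ are $o(\sqrt{\log n})$, and (F3) applies to its $n(k-1)$ independent wrong-class entries.

Substitution in (4) yields

$$
kd(1+s)\max_{i,\ c\ne y_i}(K^{-1}Z)_{ic}=-1+o(1)+(1+o(1))\sqrt{d_{\rm face}/d}.
$$

Lemma 3.1 gives both conclusions in this range.

*Small dimensions.* Suppose $n\le d<(k-1)n\log n$, so that $d<d_{\rm face}/2$. We show that the first column already violates the sign criterion. By (2) and (4), up to a common positive factor, its entries with $y_i\ne1$ are jointly distributed as

$$
-1+\sqrt{\frac{(1+s)(k-1)n}T}\,\Bigl(\Xi_i+O\bigl(\sqrt{\log n/m}\bigr)\Bigr).
$$

There are at least $n/2$ such entries, and $T\le(1+o(1))(k-1)n\log n$. Their maximum is at least $\sqrt2-1-o(1)$, so $\mathsf{Int}$ fails whp. ∎

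## C Proofs for the vertex

Positive constants $C,c_0,c_1,\dots$ depend only on $\eta$ and the bound on $s$, unless another dependence is indicated. From the definitions,

$$
a^2=\frac{2\delta k}{k-1}\log n,\qquad b^2\ge a^2\ge\lambda^2+2\eta\log n.
$$

Since $\lambda^2\le\log n$, the ratio $\lambda/b$ is bounded away from one. Hence

$$
1\le\sigma b\le C,\qquad\sigma\sqrt{\log n}\le C,\qquad m\log n\le Cd,\qquad\sqrt{m/d}\le C\sigma.\tag{5}
$$

Gaussian sample means are independent of the residuals. We may therefore write

$$
x_i=bv_{y_i}+r_i,\qquad r_i=h_i-\bar h_{y_i},
$$

where $v_c\sim N(0,I_d/d)$ and $h_i\sim N(0,I_d)$ are all independent, and $\bar h_c$ is the class average.

Let $V=[v_1|\cdots|v_k]$, $E=V(V^\top V)^{-1/2}$ and $\xi_i=E^\top h_i$. The $\xi_i$ are independent $N(0,I_k)$ vectors. By (F2) and (F3), uniformly in $i$ and $c$,

$$
\|V-E\|_{\rm op}=o(1),\qquad\|r_i\|^2=(1+o(1))d,\qquad\langle v_c,r_i\rangle=\xi_{ic}+o(\sqrt{\log n}).\tag{6}
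$$

Also $|\xi_{ic}|\le C\sqrt{\log n}$ for all $i,c$, whp.

### C.1 Repairing margins

Define the shortfalls $u_i(W)=(1-M_i(W))_+$ and

$$
\rho(W)^2=\max_c\frac1m\sum_{i:\,y_i=c}u_i(W)^2.
$$

**Lemma C.1 (Repair).** *Whp, the following holds for every $W$ with $\|W\|_F\le2\sigma\sqrt k$ and $\rho(W)\le c_0$: some feasible $W'$ satisfies $\|W'-W\|_F\le C\rho(W)\sigma\sqrt k$.*

*Proof.* For fixed $\alpha\in\mathbb R^n$, the variable $\|X^\top\alpha\|^2$ has law $\alpha^\top(I+sP)\alpha\cdot\chi_d^2$. Let $\ell=\lfloor c_1m\rfloor$. We apply the net argument of Baraniuk et al. (2008). A fixed-precision net of the $\ell$-sparse unit vectors has at most $(Cn)^\ell$ points, and the chi-square bound fails at each with probability at most $2e^{-c_2d}$. By (5), for small $c_1$, whp

$$
\tfrac12\sqrt d\,\|\alpha\|\le\|X^\top\alpha\|\le C\sqrt d\,\|\alpha\|\qquad\text{for all $\ell$-sparse }\alpha.
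$$

Split an arbitrary $\alpha$ into blocks $\alpha^0,\alpha^1,\dots$ of $\ell$ coordinates in decreasing order of magnitude. Then $\sum_{j\ge1}\|\alpha^j\|\le\|\alpha\|_1/\sqrt\ell$. Use the lower bound on $\alpha^0$ and the upper bound on the other blocks to get

$$
\|\alpha\|\le\frac C{\sqrt d}\|X^\top\alpha\|+\frac C{\sqrt m}\|\alpha\|_1 .
$$

The right side is the support function of $Cd^{-1/2}XB_2^d+Cm^{-1/2}B_\infty^n$, so this set contains the Euclidean unit ball. Thus for every $u\in\mathbb R^n$ there is a $q\in\mathbb R^d$ with

$$
\|q\|\le C\|u\|/\sqrt d,\qquad\|Xq-u\|_\infty\le C\|u\|/\sqrt m.
$$

Apply this to the shortfalls of class $c$, extended by zero, to obtain $q_c$. Let $Q=[q_1|\cdots|q_k]$ and $\rho=\rho(W)$. By (5), $\|Q\|_F\le C\rho\sigma\sqrt k$. Moreover,

$$
M_i(W+Q)\ge M_i(W)+u_i(W)-2C\rho\ge1-2C\rho.
$$

For small $c_0$, the matrix $W'=(W+Q)/(1-2C\rho)$ has the required properties. ∎

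### C.2 Most classes

**Lemma C.2.** *Whp $\hat W$ exists, and $\|\hat W-\sigma V\Pi\|_F=o(\sigma\sqrt k)$.*

*Proof.* We show that

$$
\|\hat W\|_F^2\le(1+o(1))\sigma^2(k-1),\qquad\langle\hat W,V\rangle\ge(1-o(1))\sigma(k-1).\tag{7}
$$

Since $\hat W=\hat W\Pi$ and $\|V\Pi\|_F^2=(1+o(1))(k-1)$, expanding the square then proves the lemma.

*Upper bound.* Fix $\varepsilon\in(0,1/4)$, condition on a $V$ satisfying the first estimate in (6), and set $W_0=(1+2\varepsilon)\sigma V\Pi$. With $H_i=\max_{c\ne y_i}\langle v_c-v_{y_i},r_i\rangle$,

$$
M_i(W_0)\ge(1+2\varepsilon)\,\sigma\bigl((1-o(1))b-H_i\bigr).
$$

Because $\sigma(b-\lambda)=1$ and $(1+2\varepsilon)(1-\varepsilon)>1$, this gives, for large $n$,

$$
u_i(W_0)\le2\sigma(H_i-\lambda-\varepsilon/\sigma)_+.
$$

The variable $H_i$ is a $2$-Lipschitz function of the $h$'s. Its mean is at most $(1+o(1))\lambda\le\lambda+\varepsilon/(2\sigma)$. By (F1) and (5),

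$$
\mathbb E[u_i(W_0)^2\mid V]\le C\sigma^2e^{-\varepsilon^2/(32\sigma^2)}=o(1).
$$

The Euclidean norm of the shortfalls in one class thus has mean $o(\sqrt m)$. It is also $4\sigma$-Lipschitz in the $h$'s. By (F1) and a union bound over classes, $\rho(W_0)=o(1)$.

Lemma C.1 now gives a feasible matrix of norm at most $(1+2\varepsilon+o(1))\sigma\sqrt{k-1}$. Since $\varepsilon$ is arbitrary, the first part of (7) follows.

*Lower bound when $\lambda/b\to0$.* Average the constraints of class $y$ over its points and over all competitors. The columns of $\hat W$ sum to zero, so $b\langle\hat w_y,v_y\rangle\ge(k-1)/k$. Sum over $y$ and use $\sigma b\to1$.

*Lower bound when $\lambda/b$ is bounded below.* In this case $k\to\infty$. Let $j=\lceil\log k\rceil$, and let $p_i\in\mathbb R^k$ be the uniform probability vector on the $j$ largest coordinates of $\xi_i$. It puts mass at most $1/j$ on $y_i$. Averaging the constraints with these weights gives

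$$
n(1-1/j)\le mb\langle\hat W,V\rangle-\Bigl\langle\hat W,\sum_ix_ip_i^\top\Pi\Bigr\rangle.\tag{8}
$$

Put $\lambda'=\mathbb E\langle\xi_i,p_i\rangle\le\lambda$. For fixed $\varepsilon\in(0,1)$ and large $k$, the number of coordinates of $\xi_i$ above $(1-\varepsilon)\lambda$ is binomial with mean at least $k^\varepsilon\gg j$. Also $\langle\xi_i,p_i\rangle$ is always at least the average coordinate. Hence $\lambda'=(1+o(1))\lambda$.

The matrix $\mathbb E\,\xi_ip_i^\top$ is invariant under simultaneous permutations of rows and columns, annihilates $\mathbf 1$, and has trace $\lambda'$. Consequently

$$
\mathbb E[h_ip_i^\top\mid V]=\frac{\lambda'}{k-1}E\Pi.
$$

Given $V$, the matrices $h_ip_i^\top$ are independent. Their centered sum has expected squared norm at most $nd/j=o(m^2b^2k)$.

It remains to account for $x_i-h_i=t_{y_i}$, where $t_c=bv_c-\bar h_c$ and $\mathbb E\|t_c\|^2\le2b^2$. The vectors $\Pi p_i$ are independent and centered, with norm at most one. By Cauchy–Schwarz within each class,

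$$
\mathbb E\Bigl\|\sum_it_{y_i}p_i^\top\Pi\Bigr\|_F\le kb\sqrt{2m}=o(mb\sqrt k),
$$

since $k/m\to0$. Together with (6), these estimates give

$$
\Bigl\|\sum_ix_ip_i^\top\Pi-m\lambda V\Pi\Bigr\|_F=o(mb\sqrt k).
$$

Insert this in (8). By the upper bound on $\|\hat W\|_F$, the error is $o(mbk\sigma)=o(n)$. Thus $m(b-\lambda)\langle\hat W,V\rangle\ge(1-o(1))n$, which completes (7). ∎

### C.3 Proof of Theorem 5.1

Let $\mathcal G$ be the set of data matrices that have the property in Lemma C.1 and whose SVM exists with $\|\hat W\|_F\le2\sigma\sqrt k$. This set is invariant under permutations of the classes, and $\mathbb P(\mathcal G)\to1$.

*Stability.* Suppose $X,X'\in\mathcal G$ and $\|X-X'\|_F\le2\sqrt{(1+s)\log n}$. Let $\hat W,\hat W'$ be their solutions. On $X'$, the shortfalls of $\hat W$ satisfy $u_i\le\sqrt2\|\hat W\|_F\|x_i-x_i'\|$. By (5), $\|u\|\le C\sqrt k$, and so $\rho\le C\sqrt{k/m}=o(1)$.

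Lemma C.1 gives a matrix $W'$, feasible for $X'$, within distance $\omega=C\sigma k/\sqrt m$ of $\hat W$. The assumption $k=o(n^{1/4})$ gives

$$
\omega\,\sigma\sqrt k=C\sigma^2k^2/\sqrt n=o(\sigma^2).\tag{9}
$$

Exchanging the two data sets shows that $\|\hat W\|_F\le\|\hat W'\|_F+\omega$. Hence $\|W'\|_F\le\|\hat W'\|_F+2\omega$. By (F4) and (9), $\|W'-\hat W'\|_F=o(\sigma)$. Therefore

$$
\|\hat W-\hat W'\|_F=o(\sigma),
$$

uniformly over such pairs. Their normalized class means satisfy $\|V-V'\|_F\le\|X-X'\|_F/(b\sqrt m)=o(1)$.

*Isoperimetry.* Put $J_c=\sigma^{-1}\|\hat w_c-\sigma(v_c-\bar v)\|$ and fix $\varepsilon>0$. By Lemma C.2, the fraction of classes with $J_c>\varepsilon$ tends to zero in probability. By symmetry, the set $\mathcal A=\mathcal G\cap\{J_1\le\varepsilon\}$ has probability tending to one.

By stability, for large $n$, every element of $\mathcal G\cap\{J_1>2\varepsilon\}$ is farther than $2\sqrt{(1+s)\log n}$ from every element of $\mathcal A$. In the coordinates $G=(I+sP)^{-1/2}X$, this distance is at least $2\sqrt{\log n}$. By (F1),

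$$
\mathbb P(\mathcal G\cap\{J_1>2\varepsilon\})\le n^{-2}.
$$

Sum over the $k$ classes and add $\mathbb P(\mathcal G^c)$ once. ∎

### C.4 Proof of Proposition 5.2

Fix $i$ and write $y=y_i$. Removing point $i$ changes only one normalized class mean:

$$
v_y^{(i)}=v_y-\frac{r_i}{(m-1)b},\qquad v_c^{(i)}=v_c\quad(c\ne y).
$$

By (6), $\|v_y^{(i)}-v_y\|=O(m^{-1/2})$ uniformly in $i$. Let $\bar v^{(i)}$ be the average of these means, and define

$$
f_c^{(i)}=\hat w_c^{(i)}-\sigma\bigl(v_c^{(i)}-\bar v^{(i)}\bigr).
$$

Set $\hat W^{(i)}=0$ if the reduced problem is infeasible.

Given the other points, $x_i$ has law $N(\theta bv_y^{(i)},\tau^2I_d)$, where $0\le\theta\le1$ and $\tau^2\le1+s/m\le2$. Any vector $w$ determined by those points therefore satisfies

$$
|\langle w,x_i\rangle|\le\|w\|\bigl(b\|v_y^{(i)}\|+4\sqrt{\log n}\bigr),
$$

except with probability $2n^{-4}$. A union bound gives, whp for all $i$ and $c$,

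$$
|\langle\hat w_c^{(i)},x_i\rangle|\le Cb\|\hat w_c^{(i)}\|,\qquad|\langle f_c^{(i)},x_i\rangle|\le Cb\|f_c^{(i)}\|.\tag{10}
$$

On $\mathcal G$ we have $\|\hat W^{(i)}\|_F\le\|\hat W\|_F\le2\sigma\sqrt k$. The only possible shortfall of $\hat W^{(i)}$ is at point $i$, and it is at most $C\sqrt k$ by (10). Lemma C.1 gives $\|\hat W\|_F\le\|\hat W^{(i)}\|_F+C\omega$.

Since $\hat W$ is feasible for the reduced problem, (F4) and (9) give $\max_i\|\hat W-\hat W^{(i)}\|_F=o(\sigma)$. Theorem 5.1 then implies $\max_{i,c}\|f_c^{(i)}\|=o(\sigma)$. By (10) and (5), uniformly in $i$,

$$
M_i(\hat W^{(i)})=\sigma\min_{c\ne y}\langle v_y^{(i)}-v_c,x_i\rangle+o(1).
$$

Finally, (6) and $d/(mb)=a$ give

$$
\begin{aligned}
\langle v_y^{(i)}-v_c,x_i\rangle
&=b\langle v_y-v_c,v_y\rangle+\langle v_y-v_c,r_i\rangle-\frac{\langle r_i,v_y\rangle}{m-1}-\frac{\|r_i\|^2}{(m-1)b}\\
&=b+\xi_{iy}-\xi_{ic}-a+o(b).
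\end{aligned}
$$

Take the minimum over $c\ne y$ and use $\sigma(b-\lambda)=1$. ∎

### C.5 Proof of Theorem 5.3

**Lemma C.3 (Tail at the vertex).** *If $x\asymp\sqrt{\log n}$, then*

$$
\log\mathbb P(\Gamma_i>x)=-(1+o(1))\frac{k-1}{2k}\,x^2 .
$$

*Proof.* Drop the index $i$ and write $y=y_i$.

For the upper bound, first suppose $\lambda=o(x)$. A maximum is at least an average, so $\Gamma-\lambda$ is at most a centered Gaussian of variance $k/(k-1)$. The bound follows from (F3).

If instead $\lambda\asymp x$, then $k$ is at least a fixed positive power of $n$. For fixed $\varepsilon\in(0,1)$,

$$
\mathbb P\Bigl(\max_{c\ne y}\xi_c\le(1-\varepsilon)\lambda\Bigr)\le e^{-(k-1)\bar\Phi((1-\varepsilon)\lambda)}\le e^{-k^\varepsilon}.
$$

Thus $\mathbb P(\Gamma>x)\le\bar\Phi(x-\varepsilon\lambda)+e^{-k^\varepsilon}$. The second term is smaller than every power of $1/n$, and $\varepsilon$ is arbitrary.

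For the lower bound with $k\to\infty$, require $\xi_y>x$ and $\max_{c\ne y}\xi_c\le\lambda$. This has probability $(1-o(1))\bar\Phi(x)$.

For bounded $k$, require $\xi_y>(k-1)x/k$ and $\xi_c<-x/k$ for every $c\ne y$. The product of these $k$ tails has the stated exponent. ∎

Removing slack constraints does not change the minimizer of a strictly convex problem. Neither does adding constraints that it already satisfies. Hence

$$
M_i(\hat W)>1\iff M_i(\hat W^{(i)})>1.
$$

Since $\sigma a\ge1/(1+s)$, Proposition 5.2 shows that for each fixed $\gamma\in(0,1)$, whp

$$
\#\{i:\Gamma_i>(1+\gamma)a\}\le N\le\#\{i:\Gamma_i>(1-\gamma)a\}.\tag{11}
$$

Both counts are binomial, and $(k-1)a^2/(2k)=\delta\log n$.

If $\delta\ge1+\varepsilon$, choose $\gamma$ with $(1-\gamma)^2(1+\varepsilon)>1$. By Lemma C.3 and monotonicity of the tail, the upper count has mean at most $n^{1-(1-\gamma)^2(1+\varepsilon)+o(1)}\to0$. Thus $N=0$ whp.

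If $\delta\le1-\varepsilon$, the two counts have means $n^{1-(1\pm\gamma)^2\delta+o(1)}$. For small $\gamma$ both means diverge, so both counts concentrate around them. Letting $\gamma\downarrow0$ gives $N=n^{1-\delta+o(1)}$. ∎

## D Proof of Proposition 6.1

*Part 1.* Rotate so that the labels depend on the first $q\le k$ coordinates, and collect these coordinates in $F\in\mathbb R^{n\times q}$. Whp, $\|F\|_{\rm op}\le C\sqrt n$ and all entries of $F$ are $O(\sqrt{\log n})$.

Condition on such an $F$ and on labels with $d\ge(2+\varepsilon)D\log(nk)$. Then $K=\Omega+FF^\top$ with $\Omega\sim\mathcal W_n(d-q)$. Since $d/n\to\infty$, whp $K\succeq dI/2$.

Apply (2) to the $k$ vectors $z_c$. Using $\|z_c\|\le\sqrt D/k$ and a union bound, whp for all $c\ne y_i$,

$$
d\,(\Omega^{-1}z_c)_i\le-\frac1k\Bigl(1-\sqrt{\frac2{2+\varepsilon}}-o(1)\Bigr).\tag{12}
$$

Apply (2) also to the columns of $F$, whose norms are $o(\sqrt d)$. Every entry of $d\,\Omega^{-1}F$ is then $O(\sqrt{\log n})$, so every row has norm $O(\sqrt{k\log n})$.

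Now use the identity

$$
K^{-1}z_c=\Omega^{-1}z_c-\Omega^{-1}F\,F^\top K^{-1}z_c,
$$

in which $\|F^\top K^{-1}z_c\|\le C\sqrt{nD}/(kd)$. After multiplication by $d$, each entry of the last term is at most

$$
\frac{C\sqrt{knD\log n}}{kd}=O\Bigl(\frac1{k\sqrt{\log n}}\Bigr)
$$

in absolute value, because $D\ge(k-1)n$. This is smaller than the slack in (12), so Lemma 3.1 gives $\mathsf{Int}$.

*Part 2.* The case $d<n$ is as in Lemma 3.1. Otherwise, apply (2) to the vector $z_c$ of a largest class. Outside that class, $|U_i|=D^{-1/2}=o(1)$. Up to a common positive factor, the corresponding entries of $K^{-1}z_c$ are jointly distributed as

$$
-1+\sqrt{D/T}\,\bigl(\Xi_i+o(1)\bigr).
$$

There are at least $\varepsilon n$ of them, so their largest $\Xi_i$ is $(1+o(1))\sqrt{2\log n}$. Also $T\le(2-\varepsilon/2)D\log n$ whp. Some entry is therefore positive whp, and $\mathsf{Int}$ fails by Lemma 3.1. ∎
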